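# Large eigenvalues cost only additively many projections: a Gaussian barrier method for convex optimization under a fixed Hessian bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a convex function $f:\mathbb R^n\to\mathbb R$ over a closed convex set that is accessible only through Euclidean projections. The curvature of $f$ is bounded by one unknown matrix $A$ with eigenvalues $\lambda_i$, and a bound $R$ on the distance to a solution is given. We present a deterministic method that finds a feasible $\varepsilon$-solution with $O(1+N)$ gradient evaluations and $O(1+N)$ projections, where $N=\inf_{\lambda>0}\{\sqrt{\lambda R^2/\varepsilon}+\sum_i\log_+(\lambda_i/\lambda)\}$. Thus large eigenvalues add a term to the number of projections instead of multiplying it. For every $A$, the total number of calls is optimal among deterministic methods, up to absolute constants. On a set of diameter at most $R$, a variant needs only $O(1+R\sqrt{\operatorname{tr}A/\varepsilon})$ gradients and linear minimizations. Only oracle calls are counted: the method uses exact Gaussian integrals and may evaluate $f$ at infeasible points.

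**Keywords** Constrained optimization · Projection complexity · Outlying eigenvalues · Barrier function · Center of gravity method

## 1 Introduction

Our subject is the problem

$$\min\ f(x)\quad \text{s.t.}\quad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex, and $f:\mathbb R^n\to\mathbb R$ is convex and differentiable. We suppose that

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_A^2,\quad\forall\,x,y\in\mathbb R^n, \tag{2}$$

where $\|u\|_A^2=u^TAu$ and $A\succeq0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Neither $A$ nor its eigenvalues are known. We are given $\varepsilon>0$, a point $x_0\in\Omega$ and a radius $R>0$.

Let $x_*$ be any point of $\Omega$ with $\|x_*-x_0\|\le R$, typically a solution, and let $f_*=f(x_*)$. The goal is a point $x\in\Omega$ with $f(x)\le f_*+\varepsilon$. A gradient evaluation returns $f$ and $\nabla f$ at a point of $\mathbb R^n$. The set is available in one of two ways.

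- **Case P.** A call returns the Euclidean projection $P(y)$ of $y$ onto $\Omega$.
- **Case L.** The diameter of $\Omega$ is at most $R$, and a call returns a minimizer over $\Omega$ of a given linear function.

Accelerated projected gradient methods [3,18] need $O(\sqrt{\lambda_1R^2/\varepsilon})$ iterations. Projected Barzilai–Borwein methods [2,5] are often faster in practice. Huang, Liu and Zhou [11] combined them with a quadratic regularization step and proved $O(1/k)$ and $R$-linear rates. They pointed out that a large Lipschitz constant can harm accelerated methods. They also tested a constrained problem with many eigenvalues in $[0,1]$ and a few in $[5000,10000]$. This raises the question of what a few large eigenvalues must cost a method that works with gradients and projections.

For unconstrained quadratics, conjugate gradients pay one extra iteration per large eigenvalue [1]. Liu et al. [15] obtained related spectral bounds for quadratics and for functions with a Lipschitz Hessian. Constraints create a separate difficulty. One can remove $r$ large eigenvalues with a metric of the form identity plus rank $r$, but one must then project in that metric. This is an $r$-dimensional problem in which each evaluation costs a Euclidean projection [4]. Solving it by cutting planes at every step takes about $r\sqrt{\lambda_{r+1}R^2/\varepsilon}$ projections in all, up to logarithms. A small gradient count therefore does not imply a small projection count. Cutting planes and accelerated methods have also been combined for problems with few functional constraints [7,22].

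In this paper, we show that both counts can be made additive at the same time. Put $D(\lambda)=\sum_i\log_+(\lambda_i/\lambda)$, where $\log_+=\max\{0,\log\}$, and

$$N_P=\inf_{\lambda>0}\Big\{\sqrt{\lambda R^2/\varepsilon}+D(\lambda)\Big\},\qquad N_L=\inf_{\lambda>0}\Big\{\lambda R^2/\varepsilon+D(\lambda)\Big\}. \tag{3}$$

Our Gaussian barrier (GB) method makes $O(1+N_P)$ calls to each oracle in Case P, and $O(1+N_L)$ in Case L. The constants are absolute. In Case P, every deterministic method needs $\lfloor N_P/256\rfloor$ calls in the worst case, even if it knows $A$.

The main device is a barrier for the convex hull of the feasible points found so far. It is a dimension-free relative of the universal barrier [19]. If a projection reveals that the hull is too small, it lowers a potential by a fixed amount. The projection subproblems therefore never have to be solved, and their cost is shared by the whole run.

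Several ingredients come from earlier work. Dong et al. [6] combine outer cuts with a barrier on an inner approximation, with dimension-dependent bounds. Centroids of Gaussian measures appear in [8]. Martínez-Rubio et al. [16] obtain acceleration by coupling deep cuts with descent steps on an explicitly known set. Updating a matrix only after a failed step follows the "smooth until proven guilty" idea in [13].

Section 2 states the method. Section 3 proves the upper and lower bounds. Section 4 gives applications, and Section 5 concludes.

## 2 Gaussian barrier method

Let $V\subset\mathbb R^n\times\mathbb R$ be finite and nonempty, let $\Sigma\succ0$, and let $\xi\sim\mathcal N(0,\Sigma)$. For $(x,t)\in\mathbb R^n\times\mathbb R$, define

$$
\begin{aligned}
g_{V,\Sigma}(a,\beta;x,t)&=\log\mathbb E\exp\Big(\min_{(v,\tau)\in V}\{\langle a+\xi,v-x\rangle+\beta(\tau-t)\}\Big),\\
b_{V,\Sigma}(x,t)&=\sup_{a\in\mathbb R^n,\ \beta\in\mathbb R}g_{V,\Sigma}(a,\beta;x,t)\in(-\infty,+\infty].
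\end{aligned}\tag{4}
$$

We call $b_{V,\Sigma}$ the Gaussian barrier. It is nonpositive on $V$. In the method, $v$ is a feasible point, and its height $\tau\ge0$ penalizes a projection that lands far from the current center.

For $H\succ0$, $T>0$ and $p\in\mathbb R^n$, put

$$\chi(w)=\min_{(v,\tau)\in V}\{\langle w,v\rangle+\tau\},\qquad \Psi(p)=T\log\mathbb E_{w\sim\mathcal N(0,TH)}\,e^{(\chi(w)-\langle w,p\rangle)/T}. \tag{5}$$

Let $\nu$ be the probability measure proportional to $e^{(\chi(w)-\langle w,p\rangle)/T}\mathcal N(0,TH)(dw)$. It is log-concave. The minimizer $(v(w),\tau(w))$ in (5) is unique for almost every $w$. Define

$$\bar w=\mathbb E_\nu w,\qquad (x^+,t^+)=\mathbb E_\nu\big(v(w),\tau(w)\big)\in\operatorname{conv}V. \tag{6}$$

The function $\Psi$ is convex, and $\nabla\Psi(p)=-\bar w$.

The method consists of runs, each with an integer budget $m\ge1$. Let $\eta\in(0,1/52]$ be a small absolute constant, fixed in Lemma 6. Set $h=\eta\varepsilon m^2/R^2$ in Case P and $h=\eta\varepsilon m/R^2$ in Case L. For $j=0,\dots,J:=6m$, set

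$$\sigma=\frac R{\sqrt m},\quad \gamma=2\sigma,\quad T_j=\frac{2^j\varepsilon}{13m},\quad m_j=\max\{1,2^{-j/8}m\},\quad \alpha_j=\frac{\gamma^2}{m_jT_j}. \tag{7}$$

The scales $j$ allow the method to adapt to the unknown objective gap.

A run maintains a matrix $H\succeq hI$, finite subsets $X$ and $V_0\supseteq\dots\supseteq V_J$ of $\Omega\times[0,\infty)$, and a polyhedron $Q\subset\mathbb R^n\times\mathbb R$ of guesses for $(x_*,f_*)$. Let $r_j$ be the number of eigenvalues of $H$ that exceed $2^{j/2}h$. Write $b_j=b_{V_j,H/T_j}$ and $\kappa_j=-\sum_{i=j+1}^J(11m_i+2r_i)$. The current state defines

$$W(\ell)=\min_{0\le j\le J,\ (x,t)\in X}\Big\{\frac{f(x)+t-\ell}{T_j}+b_j(x,t)+\kappa_j\Big\}, \tag{8}$$

$$\rho(y,\ell)=\pi(y)\,\mathbf 1_Q(y,\ell)\,e^{8W(\ell)},\qquad Z=\int\rho, \tag{9}$$

where $\pi$ is the density of $\mathcal N(x_0,\sigma^2I)$. Since $W$ is concave, $\rho$ is log-concave.

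We write the quadratic regularization of $f$ at $y$ as

$$f(y)+\langle\nabla f(y),u-y\rangle+\tfrac12\|u-y\|_H^2=\varphi_y+\tfrac12\|u-p_y\|_H^2,$$

where $p_y=y-H^{-1}\nabla f(y)$ and $\varphi_y=f(y)-\frac12\|\nabla f(y)\|_{H^{-1}}^2$.

**Algorithm 1**

*Step 0.* In Case P, find the least integer $i\ge0$ such that $L=2^i\varepsilon/R^2$ and $x_1=P(x_0-\nabla f(x_0)/L)$ satisfy

$$f(x_1)-f(x_0)-\langle\nabla f(x_0),x_1-x_0\rangle\le\tfrac L2\|x_1-x_0\|^2,$$

and set $m=i+1$. In Case L, let $x_1$ minimize $\langle\nabla f(x_0),\cdot\rangle$ over $\Omega$, and let $m$ be the least positive integer for which the left side above is at most $2^m\varepsilon$.

*Step 1 (new run).* Set $H=hI$, $X=V_0=\dots=V_J=\{(x_1,0)\}$ and $Q=\mathbb R^n\times[f(x_1)-2^m\varepsilon,f(x_1)]$. Record $Z_0=Z$.

*Step 2.* If $\log\det(H/h)>m$, double $m$ and go to Step 1. Otherwise, if $Z<e^{-2200m}Z_0$, stop and return the point $x$ with least $f(x)$ among $(x,t)\in X$.

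*Step 3 (model).* Let $(c,\bar\ell)$ be the mean of $\rho/Z$. Choose $j$ and $(x,t)$ attaining $\bar W:=W(\bar\ell)$, and put $z=x+(c-x)/m_j$. Use (5) with $V=V_j$ and $T=T_j$. Let $(\varphi,p)$ minimize $\varphi+\Psi(p)$ on the segment joining $(\varphi_x,p_x)$ and $(\varphi_z,p_z)$. Compute $\bar w$ and $(x^+,t^+)$ by (6), and *submit* $(x^+,t^+)$ as described below.

*Step 4 (call to $\Omega$).* In Case P, set $v=P(c-\alpha_j\bar w)$ and $u=(c-v)/\alpha_j$. In Case L, let $v$ minimize $\langle\bar w,\cdot\rangle$ over $\Omega$ and set $u=0$. Put $\tau=\alpha_j\|u\|^2/2$, and add $(v,\tau)$ to $V_0,\dots,V_j$. Submit the pair given by (6) for the same $p$ and the enlarged $V_j$. The symbols $\bar w,x^+,t^+$ keep their values from Step 3.

*Step 5 (cut).* Apply the first rule that fits, and go to Step 2.

- (a) If now $W(\bar\ell)\le\bar W-1/4$, leave $Q$ unchanged.
- (b) If $f(x^+)<\bar\ell+\varepsilon/2$, intersect $Q$ with $\{\ell\le\bar\ell\}$.
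- (c) Otherwise, put $d=\nabla f(z)-\bar w+u$ and intersect $Q$ with $\{\langle d,y-c\rangle\le\ell-\bar\ell\}$.

To *submit* $(x',t')$, test for both $y\in\{x,z\}$ whether

$$f(p_y+x'-p)\le\varphi_y+\tfrac12\|x'-p\|_H^2. \tag{10}$$

If both tests pass, add $(x',t')$ to $X$. Otherwise, take one $y$ for which (10) fails. Put $s=p_y+x'-p-y$ and $\Delta=\nabla f(y+s)-\nabla f(y)$, update

$$H\leftarrow H+6\,\Delta\Delta^T/\langle\Delta,s\rangle, \tag{11}$$

and go to Step 2 at once.

An iteration is one pass starting at Step 3. It uses at most eight gradient evaluations and one call to $\Omega$. By (6), all stored points are feasible and have nonnegative heights.

In Case P, the point $x_1$ minimizes an $L$-strongly convex model over $\Omega$. Hence

$$f(x_1)-f_*\le\tfrac L2\big(\|x_0-x_*\|^2-\|x_1-x_*\|^2\big). \tag{12}$$

In Case L, convexity gives $f_*\ge f(x_0)+\langle\nabla f(x_0),x_1-x_0\rangle$. In both cases, $f(x_1)-f_*\le2^m\varepsilon$ in every run.

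## 3 Convergence

### 3.1 Auxiliary results

We use two classical theorems. First, marginals of log-concave functions are log-concave [20]. Second, a centered Gaussian vector $\xi$ satisfies Šidák's inequality [21],

$$\mathbb P\big(|\langle\xi,a_i\rangle|\le\delta_i\ \ \forall i\big)\ge\prod_i\mathbb P\big(|\langle\xi,a_i\rangle|\le\delta_i\big),$$

for any finite or countable family of slabs. We call $-\log\mathbb P(|\langle\xi,a_i\rangle|\le\delta_i)$ the *cost* of a slab.

Symmetry and a comparison of densities also give

$$\mathbb E\big[e^{\langle\xi,a\rangle}\mathbf 1_S(\xi)\big]\ge\mathbb P(\xi\in S)\quad\text{if }S=-S, \tag{13}$$

$$\mathcal N(0,\Sigma)\ge(\det\Sigma'/\det\Sigma)^{1/2}\,\mathcal N(0,\Sigma')\quad\text{if }\Sigma\succeq\Sigma'\succ0. \tag{14}$$

Below, $C$ denotes absolute constants that do not depend on $\eta$. The first lemma collects standard facts, of which (i) is a form of Grünbaum's inequality [9].

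**Lemma 1**

(i) *Under a log-concave probability density, a concave integrable function $Y$ satisfies $\mathbb P(Y\ge\mathbb EY)\ge1/e$. If $\mathbb EY\ge1$, then $\mathbb Ee^{-\max\{Y,0\}}\le e^{-1/4}$.*

(ii) *If a probability density on an interval is proportional to $e^{k_1+k_2}$, with $k_1,k_2$ concave, and has mean $\bar\ell$, then $\mathbb Ek_1\ge k_1(\bar\ell)-1$.*

(iii) *If $\rho'\le\rho$ have the form (9), masses $Z',Z>0$ and $y$-means $c',c$, then $\|c'-c\|^2\le2\sigma^2\log(Z/Z')$.*

*Proof* (i) The function $S(a)=\mathbb P(Y\ge a)$ is log-concave by [20], and $\mathbb P(S(Y)\le\theta)\le\theta$ for $\theta\in(0,1)$. By Jensen's inequality, $\log S(\mathbb EY)\ge\mathbb E\log S(Y)\ge-1$. The second claim follows from $1-e^{-1}(1-e^{-1})\le e^{-1/4}$.

(ii) Let $e^k$ be the density. For $\theta\in(0,1)$, concavity and Jensen's inequality give

$$1=\theta\int e^{k(\theta\ell+(1-\theta)\bar\ell)}d\ell\ge\theta\,\mathbb Ee^{(1-\theta)(k(\bar\ell)-k)}\ge\theta e^{(1-\theta)(k(\bar\ell)-\mathbb Ek)}.$$

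Letting $\theta\to1$ gives $\mathbb Ek\ge k(\bar\ell)-1$. Now use $\mathbb Ek_2\le k_2(\bar\ell)$.

(iii) By completing the square and using [20], the function $a\mapsto\log\int e^{\langle a,y\rangle}\rho-\sigma^2\|a\|^2/2$ is concave. Its gradient at zero is $c$. Thus $\int e^{\langle a,y-c\rangle}\rho\le Ze^{\sigma^2\|a\|^2/2}$. By Jensen's inequality, the left side is at least $Z'e^{\langle a,c'-c\rangle}$. Take $a=(c'-c)/\sigma^2$. □

The next lemma is a special case of Talagrand's small ball estimate; see [14].

**Lemma 2** *Let $\xi\sim\mathcal N(0,s^2I)$ and $\delta>0$. Consider a polygonal path of length at most $\Lambda$ starting at $y_0$. There are countably many slabs, of total cost at most $Cs\Lambda/\delta$, on whose intersection $|\langle\xi,y-y_0\rangle|\le\delta$ for all $y$ on the path.*

*Proof* For a standard normal variable $\zeta$ and $a>0$,

$$-\log\mathbb P(|\zeta|\le a)\le C\min\{a^{-1/2},a^{-2}\}. \tag{15}$$

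For each $k\ge0$, split the path into $2^k$ arcs of equal length. Put $\theta_k=2^k\delta/(s\Lambda)$. Require the increment of $\langle\xi,\cdot\rangle$ between the ends of each arc to have absolute value at most

$$\delta_k=\tfrac{\delta}{13}\min\{\theta_k,1/\theta_k\}^{1/4}.$$

A dyadic point is reached from $y_0$ with at most one arc of each level, and $\sum_k\delta_k\le\delta$. The required bound follows by continuity. By (15), the total cost is at most

$$C\frac{s\Lambda}{\delta}\Big(\sum_{\theta_k\le1}\theta_k^{3/8}+\sum_{\theta_k>1}\theta_k^{-1/2}\Big).$$

Both sums are bounded by absolute constants. □

The following properties of the barrier drive the analysis. In (iv), large eigenvalues enter only through their number.

**Lemma 3** *Use the notation (4)–(6), with $\Sigma=H/T$.*

(i) *The barrier does not increase when $V$ is enlarged or $\Sigma$ increases in the semidefinite order.*

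(ii) *We have $x^+=p+H^{-1}\bar w$. For all $(x,t)$,*

$$\Psi(p)\le t+Tb_{V,\Sigma}(x,t)+\tfrac12\|x-p\|_H^2, \tag{16}$$

*with equality at $(x^+,t^+)$.*

(iii) *If $\langle\bar w,v\rangle+\tau\le\mathbb E_\nu\chi-T$, then adding $(v,\tau)$ to $V$ lowers $\Psi(p)$ by at least $T/4$.*

(iv) *If $0\prec\Sigma_0\preceq\Sigma$ and $\Sigma-\Sigma_0$ has rank $r$, then*

$$\mathbb E_\nu\chi-\langle\bar w,x^+\rangle\ge t^++Tb_{V,\Sigma_0}(x^+,t^+)-Tr.$$

*Proof* (i) The claim for $V$ is immediate. Increasing $\Sigma$ adds an independent Gaussian vector to $\xi$. Condition on this vector and absorb it into $a$.

(ii) The gradient of the log-density of $\nu$ is $(v(w)-p-H^{-1}w)/T$. It has mean zero, which gives the formula for $x^+$.

Put $a=H(x-p)/T$, $\beta=1/T$ and $w=T(a+\xi)$. The density of $w$ relative to $\mathcal N(0,TH)$ is $\exp((\langle w,x-p\rangle-\frac12\|x-p\|_H^2)/T)$. Hence

$$t+Tg_{V,\Sigma}(a,\beta;x,t)=\Psi(p)-\tfrac12\|x-p\|_H^2,$$

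which proves (16). The same calculation shows that reweighting the law of $w$ by the exponential in (4) gives $\nu$. The gradient of $g_{V,\Sigma}$ in $(a,\beta)$ at this point is therefore $(x^+,t^+)-(x,t)$. By [20], $g_{V,\Sigma}$ is concave in $(a,\beta)$. For $(x,t)=(x^+,t^+)$, the supremum in (4) is thus attained at this point.

(iii) Let $Y=(\chi(w)-\langle w,v\rangle-\tau)/T$. The change in $\Psi(p)$ is $T\log\mathbb E_\nu e^{-\max\{Y,0\}}$. Apply Lemma 1(i).

(iv) Fix $(x,t)=(x^+,t^+)$ and $\omega=(\bar w/T,1/T)$. Let $g$ and $g_0$ be the functions of $(a,\beta)$ in (4) for $\Sigma$ and $\Sigma_0$. They are concave, Lipschitz, and differentiable where $\beta>0$.

Write $\xi=\xi_0+E\zeta$, with $\xi_0\sim\mathcal N(0,\Sigma_0)$ and $\zeta\sim\mathcal N(0,I_r)$ independent. Put $\omega_\zeta=\omega+(E\zeta,0)$. At $\omega$, the minimum in (4) equals

$$k=(\chi(w)-\langle w,x^+\rangle-t^+)/T.$$

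Let $\widetilde{\mathbb E}$ denote expectation after reweighting by $e^k$. Conditional relative entropy is nonnegative, so $\widetilde{\mathbb E}[k\mid\zeta]\ge g_0(\omega_\zeta)$. For every $\omega'$, concavity gives

$$g_0(\omega')\le g_0(\omega_\zeta)+\langle\nabla g_0(\omega_\zeta),\omega'-\omega\rangle-\langle\nabla g_0(\omega_\zeta),(E\zeta,0)\rangle.$$

By the proof of (ii), $\widetilde{\mathbb E}\nabla g_0(\omega_\zeta)=\nabla g(\omega)=0$. The reweighted density of $\zeta$ is proportional to $\exp(g_0(\omega_\zeta)-\|\zeta\|^2/2)$. Integration by parts yields

$$-\widetilde{\mathbb E}\langle\nabla g_0(\omega_\zeta),(E\zeta,0)\rangle=r-\widetilde{\mathbb E}\|\zeta\|^2\le r.$$

Thus $g_0(\omega')\le\widetilde{\mathbb E}k+r$. Take the supremum over $\omega'$. □

**Lemma 4** *After $k$ updates (11) in a run, $k\log4\le\log\det(H/h)\le2D(h/6)$.*

*Proof* If (10) fails, convexity gives $\langle\Delta,s\rangle>\frac12\|s\|_H^2$. The update multiplies the determinant by

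$$1+\frac{6\|\Delta\|^2_{H^{-1}}}{\langle\Delta,s\rangle}\ge1+\frac{6\langle\Delta,s\rangle}{\|s\|_H^2}>4.$$

This proves the first inequality.

For any $a$, bound $f(y+s-a)$ below by the tangent at $y$ and above by (2) at $y+s$. Bound $f(y+a)$ below by the tangent at $y+s$ and above by (2) at $y$. Adding gives $\langle\Delta,s\rangle\ge2\langle\Delta,a\rangle-\|a\|_A^2$. Scaling $a$ shows that $\Delta\Delta^T\preceq\langle\Delta,s\rangle A$.

Let $\bar A$ have the eigenvectors of $A$ and eigenvalues $\max\{1,6\lambda_i/h\}$. It follows that

$$H/h\preceq\bar A^{1/2}\Big(I+\sum_{i=1}^ka_ia_i^T\Big)\bar A^{1/2}\quad\text{with }\|a_i\|\le1.$$

Hence $\det(H/h)\le e^{D(h/6)}2^k\le e^{D(h/6)}\det(H/h)^{1/2}$. □

### 3.2 Global convergence

Within a run, $H$, $X$ and the sets $V_j$ only grow. By Lemma 3(i), the functions $b_j$, $W$ and $\rho$ never increase. Every cut passes through the current mean, so $Z$ stays positive.

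**Lemma 5** *A run has at most $8802m$ iterations. Its successive centers $c$ form a path that starts at $x_0$ and has length at most $C\sigma m$.*

*Proof* We first show that an iteration that reaches Step 5 multiplies $Z$ by at most $e^{-1/4}$. Under rules (b) and (c), this follows from Lemma 1(i) for an affine function.

Under rule (a), the new $W$ lies below an affine function $W_1$ with $W_1(\bar\ell)\le\bar W-1/4$. Let $Y=8(W-W_1)$, with the old $W$. Apply Lemma 1(ii) to the old $\ell$-marginal, with $k_1=8W$. It gives $\mathbb EY\ge2-1=1$. The new mass is at most $Z\,\mathbb Ee^{-\max\{Y,0\}}\le e^{-1/4}Z$.

By Step 2 and Lemma 4, any iteration is preceded in its run by at most $8800m$ such iterations and at most $m$ updates. This proves the count.

The first center is $x_0$, because the initial $\rho$ is a product. By Lemma 1(iii), the squared distances between successive centers sum to at most $4400\sigma^2m$. The Cauchy–Schwarz inequality bounds the length. □

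**Lemma 6** *If $\eta$ is a sufficiently small absolute constant and $f(x_1)>f_*$, then throughout a run, for all $j$ and $(x,t)$,*

$$b_{V_j,\,s_j^2I}(x,t)\ge-\frac t{2T_j}-3m_j,\qquad\text{where } s_j^2=\frac{2^{j/2}h}{T_j}. \tag{17}$$

*Proof* Let $\xi\sim\mathcal N(0,s_j^2I)$. We construct a symmetric event, of probability at least $e^{-m_j}$, on which

$$\langle\xi,v-x_1\rangle+\frac{\tau}{2T_j}\ge-2m_j,\quad\forall\,(v,\tau)\in V_j. \tag{18}$$

Taking $a=0$ and $\beta=1/(2T_j)$ in (4), and using (13), then proves (17).

In Case P, (7) gives

$$s_j\sigma=\sqrt{13\eta}\,2^{-j/4}m\le\sqrt{13\eta}\,m_j^2/m.$$

By (12), $\|x_1-x_0\|\le2R\le2\sigma m$. So the path that starts at $x_1$ and visits all centers has length at most $C\sigma m$. By Lemma 2, slabs of total cost at most $C\sqrt\eta\,m_j$ ensure that $|\langle\xi,c-x_1\rangle|\le m_j$ for every center $c$.

The pair $(x_1,0)$ satisfies (18) trivially. Every other $(v,\tau)\in V_j$ was created at a center $c$ and a scale $i\ge j$. Put $\delta=\|v-c\|/\gamma$. Since $m_iT_i\ge m_jT_j$, we have $\tau/(2T_j)\ge m_j\delta^2/4$. Impose the slab $|\langle\xi,v-c\rangle|\le m_j\delta$. Then (18) holds because $\delta^2/4-\delta\ge-1$.

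By (15), each of these slabs costs at most $C(s_j\gamma/m_j)^2\le C\eta m_j^2/m^2$. By Lemma 5, together they cost at most $C\eta m_j$.

In Case L, impose the slabs $|\langle\xi,v-x_1\rangle|\le m_j$. Here $\|v-x_1\|\le R$ and $s_jR\le\sqrt{13\eta}\,m_j^2/m$. Their total cost is again at most $C\eta m_j$.

Choose $\eta$ so that the total cost is at most $m_j$ in both cases, and apply Šidák's inequality. □

The next lemma shows that a single call to $\Omega$ gives a cut with a margin whenever rules (a) and (b) do not apply.

**Lemma 7** *If $f(x_1)>f_*$, every cut made by rule (c) satisfies*

$$\langle d,c-x_*\rangle+f_*-\bar\ell\ge\gamma\sqrt h\,\|d\|_{H^{-1}}. \tag{19}$$

*Proof* Let $T=T_j$, and let $b_j,\Psi,\chi,\nu$ refer to Step 3. Put

$$F=f(x)+t+Tb_j(x,t),\qquad M=\varphi+\Psi(p),\qquad q=\varphi+\tfrac12\|x^+-p\|_H^2.$$

Thus $\bar W=(F-\bar\ell)/T+\kappa_j$. By (16), $M\le\varphi_x+\Psi(p_x)\le F$. The two tests (10) and convexity give $f(x^+)\le q$. The equality case of (16) then gives

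$$f(x^+)+t^++Tb_j(x^+,t^+)\le M\le F. \tag{20}$$

The pair submitted in Step 4 satisfies the corresponding bound with the enlarged $V_j$. We draw three consequences from the failure of rules (a) and (b).

First, $M>F-T/4$. Otherwise, (20) would trigger rule (a).

Second, Step 4 lowered $\Psi(p)$ by less than $T/4$, for the same reason. By Lemma 3(iii), $\langle\bar w,v\rangle+\tau>\mathbb E_\nu\chi-T$. Form $\Sigma_0$ by capping the eigenvalues of $H/T$ at $s_j^2$. Then $\Sigma_0\preceq s_j^2I$, and $H/T-\Sigma_0$ has rank $r_j$. Lemma 3(i), Lemma 3(iv) and Lemma 6 give

$$\langle\bar w,v-x^+\rangle+\tau\ge t^+/2-T(3m_j+r_j+1). \tag{21}$$

Third,

$$f(x^+)+t^+/2-\bar\ell\ge T\big(\tfrac{21}4m_j+r_j\big). \tag{22}$$

For $j=0$, the left side is at least $\varepsilon/2=\frac{13}2mT_0$, while $r_0\le m$ by Lemma 4. For $j\ge1$, evaluate (8) at scale $j-1$ and the pair $(x^+,t^+)$. Since $b_{j-1}\le b_j$, (20) and the failure of rule (a) imply

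$$\bar W-\tfrac14<\bar W+\frac{f(x^+)+t^+-\bar\ell}{T}-11m_j-2r_j.$$

Together with $f(x^+)\ge\bar\ell$ and $m_j\ge1$, this proves (22).

Now let $\tilde f(y)=f(y)-\langle\bar w,y-x^+\rangle$ and $G=\nabla\tilde f(z)=\nabla f(z)-\bar w$. Optimality of $(\varphi,p)$ on the segment gives $\varphi_z-\langle\bar w,p_z-p\rangle\ge\varphi$. Since $x^+=p+H^{-1}\bar w$, this is equivalent to

$$\tilde f(z)\ge q+\tfrac12\|G\|^2_{H^{-1}}.$$

Apply (16) at $p'=p+x-x^+$, and use the convexity bound $\Psi(p')\ge\Psi(p)-\langle\bar w,x-x^+\rangle$. This gives

$$\tilde f(x)\le q+F-M\le q+T/4.$$

The tangent of $\tilde f$ at $z$ lies below $\tilde f$ at both $x$ and $x_*$. Since $c=m_jz-(m_j-1)x$, its value at $c$ is at least $q-m_jT/4+m_j\|G\|_{H^{-1}}^2/2$. Therefore

$$\langle G,c-x_*\rangle\ge f(x^+)-f_*-\frac{m_jT}4+\frac{m_j}2\|G\|_{H^{-1}}^2+\langle\bar w,x_*-x^+\rangle. \tag{23}$$

In Case P, the projection inequality $\langle c-\alpha_j\bar w-v,x_*-v\rangle\le0$ reads

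$$\langle\bar w,x_*-v\rangle\ge2\tau-\langle u,c-x_*\rangle. \tag{24}$$

This also holds in Case L, where $u=0$ and $\tau=0$. Combining (21)–(24), with $d=G+u$, we obtain

$$
\begin{aligned}
\langle d,c-x_*\rangle+f_*-\bar\ell&\ge m_jT+\frac{m_j}2\|G\|_{H^{-1}}^2+\frac{\alpha_j}2\|u\|^2\\
&\ge m_j\sqrt T\,\|G\|_{H^{-1}}+\gamma\|u\|.
\end{aligned}
$$

Finally, $m_j^2T\ge m\varepsilon/13\ge\gamma^2h$ because $\eta\le1/52$. Also $\|u\|\ge\sqrt h\|u\|_{H^{-1}}$. The triangle inequality gives (19). □

**Theorem 1** *If Algorithm 1 stops, it returns a point $x\in\Omega$ with $f(x)\le f_*+\varepsilon$.*

*Proof* Suppose that $f(x)>f_*+\varepsilon$ for every $(x,t)$ in the final set $X$. Then Lemmas 6 and 7 apply. We bound the final mass $Z$ from below, using $\log\det(H/h)\le m$.

Let $S$ be the set of vectors $a$ with $|\langle d,a\rangle|\le\gamma\sqrt h\|d\|_{H^{-1}}$ for every cut (c) of the last run, where $H$ is the final matrix. Since $H$ only increases, Lemma 7 shows that these cuts retain

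$$(x_*+S)\times[f_*,f_*+\varepsilon/2].$$

The initial $Q$ contains this set. Cuts (b) also retain it, because they have $\bar\ell>f_*+\varepsilon/2$.

Under $\mathcal N(0,\sigma^2hH^{-1})$, each slab defining $S$ has probability at least $0.954>e^{-1/20}$, since $\gamma=2\sigma$. By (13), (14), Šidák's inequality and Lemma 5,

$$\int_{x_*+S}\pi\ge e^{-R^2/(2\sigma^2)}\det(H/h)^{-1/2}e^{-8802m/20}\ge e^{-442m}.$$

Next, $\sum_{j\ge1}m_j\le18m$ and $\sum_{j\ge1}r_j\le2\log_2\det(H/h)\le3m$. Hence $\kappa_j\ge-204m$. By (14), Lemma 3(i) and Lemma 6,

$$b_j(x,t)\ge b_{V_j,(h/T_j)I}(x,t)-\frac m2\ge-\frac t{2T_j}-\frac{7m}2.$$

Stored heights are nonnegative, so $W(\ell)\ge-208m$ for $\ell\le f_*+\varepsilon/2$. Thus $Z\ge\frac\varepsilon2e^{-2106m}$.

Initially, $W\le1$ on the interval in Step 1, because $T_J\ge2^m\varepsilon$. Hence $Z_0\le e^82^m\varepsilon$. It follows that $Z\ge e^{-2116m}Z_0$, which contradicts the stopping test. □

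### 3.3 Rate of convergence

We can now prove the main result.

**Theorem 2** *Let $f$ be convex and satisfy (2). Given only $x_0$, $R$ and $\varepsilon$, Algorithm 1 returns $x\in\Omega$ with $f(x)\le f_*+\varepsilon$. It uses*

(i) *at most $C_0(1+N_P)$ gradient evaluations and projections in Case P;*

(ii) *at most $C_0(1+N_L)$ gradient evaluations and linear minimizations in Case L.*

*Here $C_0$ is an absolute constant.*

*Proof* Fix $\lambda>0$. By Lemma 4, a run is not abandoned if $h\ge6\lambda$ and $m\ge2D(\lambda)$. The first condition means $m^2\ge6\lambda R^2/(\eta\varepsilon)$ in Case P and $m\ge6\lambda R^2/(\eta\varepsilon)$ in Case L. Such a run stops by Lemma 5.

The cost of Step 0 and the first value of $m$ are $O(1+\log_+(\lambda_1R^2/\varepsilon))$. Moreover,

$$\log_+(\lambda_1R^2/\varepsilon)\le D(\lambda)+\min\big\{\sqrt{\lambda R^2/\varepsilon},\ \lambda R^2/\varepsilon\big\}.$$

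Each run costs $O(m)$ calls, and $m$ doubles between runs. Sum these costs and take the infimum over $\lambda$. Theorem 1 gives the accuracy. □

For completeness, we prove lower bounds. Part (i) adapts the coordinate bisection argument of Nemirovski and Yudin [17], with local smoothing as in [10]. Part (ii) uses the usual simplex example [12].

**Theorem 3** *Fix $A$, $R$ and $\varepsilon$, and allow the method to know them.*

(i) *Suppose a deterministic method finds an $\varepsilon$-solution for every convex $f$ that satisfies (2) and has a minimizer within distance $R$ of $x_0$. Then it needs at least $\lfloor N_P/256\rfloor$ gradient evaluations on some instance, even for $\Omega=\mathbb R^n$.*

(ii) *In Case L, let $2k+2\le n$. A deterministic method that always returns a feasible point after at most $k$ linear minimizations has error at least $\lambda_{2k+2}R^2/(8(k+1))$ on some instance.*

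*Proof* (i) Take $A$ diagonal and $x_0=0$. Assume $m:=\lfloor N_P/256\rfloor\ge1$. Put $\lambda_*=\varepsilon N_P^2/(4R^2)$ and $\lambda=16\varepsilon m^2/R^2\le\lambda_*/1024$. By (3), $D(\lambda_*)\ge N_P/2$. Hence

$$\sum_{\lambda_i>\lambda_*}\lfloor\log_{1024}(\lambda_i/\lambda)\rfloor\ge\frac{D(\lambda_*)}{\log1024}\ge m.$$

We can therefore select at most $m$ coordinates and integers $k_i\ge1$ with $\sum_i k_i=m$ and $\lambda_i\ge1024^{k_i}\lambda$. Our function ignores the other coordinates.

Use the variables $y_i=2\cdot4^{k_i}\sqrt m\,x_i/R$. The box $K=\{y:|y_i|\le2\cdot4^{k_i}\}$ then lies in the ball $\|x\|\le R$. For convex $g$, define

$$f_g(x)=\varepsilon\min_{y'\in K}\Big\{g(y')+\frac12\sum_i\mu_i(y_i'-y_i)^2\Big\},\qquad\mu_i=\frac{\lambda_iR^2}{4\varepsilon m16^{k_i}}\ge4m\,64^{k_i}. \tag{25}$$

This Moreau envelope is convex, satisfies (2), and has a minimizer in the box.

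We answer $m$ queries in rounds $j=\max_i k_i,\dots,1$. Round $j$ treats each coordinate with $k_i\ge j$ once. Start from the center $\omega=0$. Let $y^t$ be the $t$-th query, clipped to $K$. Among the coordinates still to be treated in the current round, choose $i$ maximizing $\delta=|y_i^t-\omega_i|$. Move $\omega_i$ by $4^j$ away from $y_i^t$. With this value of $\omega_i$, define

$$a_t(y)=8^j\big(|y_i-\omega_i|-4^j/2\big)-t/m,\qquad g_t=\max_{t'\le t}a_{t'}.$$

Answer the query using $f_{g_t}$. Note that $\Gamma:=g_t(y^t)+1\ge8^j(\delta+4^j/2)\ge16$.

We claim that

$$a_{t'}(y^t)\le g_t(y^t)-1/m\quad\text{for all }t'>t. \tag{26}$$

Within the same round, this follows from the choice of $i$. Suppose $a_{t'}$ belongs to a later round and involves coordinate $i'$. Just after query $t$, we have $8^j|y^t_{i'}-\omega_{i'}|\le2\Gamma$. Indeed:

- If $i'$ has been treated in round $j$, this follows from the corresponding piece of $g_t$.
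- If $i'$ is still to be treated in round $j$, the distance is at most $\delta$.
- If $k_{i'}<j$, the distance is at most $4^j/2$.

The center subsequently moves by at most $\frac434^j$ in this coordinate. Thus $a_{t'}(y^t)\le\frac18(2+\frac83)\Gamma\le\Gamma-2$, which proves (26).

All slopes in coordinate $i$ are at most $8^{k_i}$. So the minimizer in (25), for $g_t$ and query $t$, differs from $y^t$ by at most $8^{k_i}/\mu_i$ in that coordinate. Between these two points, each piece changes by at most $1/(4m)$. By (26), $g_m=g_t$ at this minimizer. Since $g_m\ge g_t$, the envelopes $f_{g_m}$ and $f_{g_t}$ have the same value and gradient at query $t$.

All answers are therefore consistent with $f=f_{g_m}$, and all returned values exceed $14\varepsilon$. The final center lies in $K$. Every piece is negative there, since a coordinate moves by less than $4^j/3$ after round $j$. Hence $\min f<0$. If the method uses fewer than $m$ evaluations, treat its output as the next query. Its error exceeds $\varepsilon$.

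(ii) Work in the span of the top $2k+2$ eigenvectors. Let $\Omega$ be $R/\sqrt2$ times the standard simplex, let $x_0$ be a vertex, and let $f=\lambda_{2k+2}\|x\|^2/2$ on this span. The oracle returns vertices.

The convex hull of $x_0$ and the answers is itself a feasible set consistent with these answers. The output must therefore lie in it, and so has at most $k+1$ nonzero coordinates. Its error is at least $\frac14\lambda_{2k+2}R^2(\frac1{k+1}-\frac1{2k+2})$. □

## 4 Applications

### 4.1 Badly distributed eigenvalues

**Corollary 1** *In Case P, under the assumptions of Theorem 2, for every $r<n$ with $\lambda_{r+1}>0$, the number of gradient evaluations and projections is*

$$O\Big(1+\sqrt{\lambda_{r+1}R^2/\varepsilon}+r\log(\lambda_1/\lambda_{r+1})\Big).$$

*Suppose also that the solution set $X_*$ is within distance $R$ of $x_0$, and that $f(x)-\min_\Omega f\ge\frac\mu2\operatorname{dist}(x,X_*)^2$ on $\Omega$ for a known $\mu>0$. Then distance $2^{-k}R$ from $X_*$ is reached with*

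$$O\Big(k\big(1+\sqrt{\lambda_{r+1}/\mu}+r\log(\lambda_1/\lambda_{r+1})\big)\Big)$$

*gradient evaluations and projections.*

*Proof* Take $\lambda=\lambda_{r+1}$ in (3). For the second claim, accuracy $\varepsilon=\mu R^2/8$ gives distance at most $R/2$. Restart from the output with half the radius. □

### 4.2 Additional linear constraints

Projection onto $\Omega\cap\{Bx\le\bar b\}$ may be difficult even when projection onto $\Omega$ is easy. The extra constraints also have an additive cost.

**Corollary 2** *Let $f$ be convex with an $L$-Lipschitz gradient on $\mathbb R^n$, and let $B$ have $r$ rows. Suppose that $\min\{f(x):x\in\Omega,\ Bx\le\bar b\}$ has a solution $x_*$ within distance $R$ of $x_0\in\Omega$. Suppose it has a Lagrange multiplier of norm at most a known $Y>0$. Then a point $x\in\Omega$ with*

$$f(x)\le f(x_*)+\varepsilon,\qquad\|(Bx-\bar b)_+\|\le\varepsilon/Y$$

*can be found with*

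$$O\Big(1+\sqrt{LR^2/\varepsilon}+r\log\big(1+4Y^2\|B\|^2/(L\varepsilon)\big)\Big)$$

*gradient evaluations and projections onto $\Omega$.*

*Proof* Apply Theorem 2 to $f(x)+2Y^2\|(Bx-\bar b)_+\|^2/\varepsilon$, with comparison point $x_*$. This function satisfies (2) with $A=LI+4Y^2B^TB/\varepsilon$. Taking $\lambda=L$ gives the count.

At the output, put $\delta=Y\|(Bx-\bar b)_+\|/\varepsilon$. Then $f(x)+2\varepsilon\delta^2\le f(x_*)+\varepsilon$. The multiplier gives $f(x)\ge f(x_*)-\varepsilon\delta$. Hence $2\delta^2\le1+\delta$, so $\delta\le1$. □

### 4.3 Curvature of bounded trace

**Corollary 3** *Under the assumptions of Theorem 2, Algorithm 1 makes $O(1+(R^2\operatorname{tr}A/\varepsilon)^{1/3})$ calls in Case P and $O(1+(R^2\operatorname{tr}A/\varepsilon)^{1/2})$ calls in Case L.*

*Proof* Use $D(\lambda)\le\operatorname{tr}A/\lambda$ and optimize over $\lambda$. □

Neither exponent can be improved for deterministic methods in unrestricted dimension. This follows from Theorem 3 with $A$ a multiple of the identity in a suitable dimension.

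For example, let $f$ be an average of terms $\phi_i(\langle a_i,x\rangle)$, where $\|a_i\|\le1$ and each $\phi_i$ is convex with a 1-Lipschitz derivative. Then (2) holds with $\operatorname{tr}A\le1$. This covers least squares and logistic regression with normalized data. On any compact convex set of diameter at most $R$, these problems need only $O(1+R/\sqrt\varepsilon)$ linear minimizations. The standard Frank–Wolfe bound is $O(R^2/\varepsilon)$ [12].

## 5 Conclusions

For convex functions with a fixed Hessian bound, we have determined the deterministic complexity of problem (1), up to absolute constants, when gradient evaluations and Euclidean projections are both counted. The GB method attains it without knowing the bound. Large eigenvalues and additional linear constraints have an additive cost, and the same barrier also works with linear minimizations.

The results concern oracle calls. The constants are large, the method stores its history, and we have not bounded the arithmetic cost of its integrals. Finding a practical method with the same guarantee remains open.

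## References

1. Axelsson, O., Lindskog, G.: On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. **48**, 499–523 (1986)
2. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**(1), 141–148 (1988)
3. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**(1), 183–202 (2009)
4. Becker, S., Fadili, J., Ochs, P.: On quasi-Newton forward-backward splitting: proximal calculus and convergence. SIAM J. Optim. **29**(4), 2445–2481 (2019)
5. Birgin, E.G., Martínez, J.M., Raydan, M.: Nonmonotone spectral projected gradient methods on convex sets. SIAM J. Optim. **10**(4), 1196–1211 (2000)
6. Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S., Ye, G.: Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811 (2022)
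7. Fomin, I., Gasnikov, A.V.: Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441 (2026)
8. Gilad-Bachrach, R., Navot, A., Tishby, N.: Bayes and Tukey meet at the center point. In: Proceedings of COLT (2004)
9. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. **10**, 1257–1261 (1960)
10. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**(1), 1–14 (2015)
11. Huang, Y., Liu, H., Zhou, S.: Quadratic regularization projected alternating Barzilai–Borwein method for constrained optimization. Manuscript
12. Jaggi, M.: Revisiting Frank–Wolfe: projection-free sparse convex optimization. In: Proceedings of ICML (2013)
13. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)
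14. Ledoux, M.: Isoperimetry and Gaussian analysis. In: Lecture Notes in Mathematics, vol. 1648. Springer, Berlin (1996)
15. Liu, Y., Zhao, H., Xu, Y., Yue, P., Fang, C.: Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218 (2023)
16. Martínez-Rubio, D., Bullins, B., Guzmán, C., Molina, M.: Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880 (2026)
17. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)
19. Nesterov, Y., Nemirovski, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
20. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
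21. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. **62**, 626–633 (1967)
22. Xu, Y.: First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. SIAM J. Optim. **32**(3), 1759–1790 (2022)
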